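# The price of collinear residuals in sketched Krylov approximations of matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched GMRES approximates $f(A)b$ by minimizing a separate residual for every shift in an integral representation of $f$. Methods with a closed form instead keep all these residuals collinear. We determine how much accuracy this costs. After $m$ iterations, the best collinear residuals exceed the GMRES residuals, uniformly over shifts $t\ge0$, by a factor whose worst case is exactly $1/\sin(\pi/(4m))$ for arbitrary matrices and exactly $\sqrt{m+1}$ for positive real matrices. The second bound is attained on the whole half-plane $\operatorname{Re}t\ge0$ by a new sketched method, which adds one $m\times m$ Riccati equation to sketched FOM. Its interpolation nodes lie in the right half-plane for every subspace embedding, and sketching costs only the same distortion factor as in sketched GMRES. For Hermitian positive definite matrices of condition number $\kappa$ the factor drops to $(3/2+(2\pi)^{-1}\log\kappa)^{1/2}$, in which $(2\pi)^{-1}$ cannot be improved.

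## 1. Introduction

A Krylov method for $f(A)b$, with $A\in\mathbb C^{N\times N}$ large and sparse, implicitly solves a whole family of linear systems. If $f(z)=\int_\Gamma(t+z)^{-1}d\mu(t)$, then
$$
f(A)b=\int_\Gamma x(t)\,d\mu(t),\qquad (tI+A)x(t)=b .
$$
For Stieltjes functions such as $z^{-1/2}$, we have $\Gamma=[0,\infty)$ and $\mu\geq0$. Approximations to all $x(t)$ can be taken from one Krylov space $\mathcal K_m(A,b)$, and the usual choices make the residuals collinear. They include

- FOM, whose residuals are multiples of the next Arnoldi vector [5, 20],
- shifted GMRES [8] and harmonic Arnoldi [10], which minimize the residual of one seed system and align all others with it (see [11] for a common framework), and
- the sketched versions of both [2, 14, 15, 19].

Collinearity makes an approximant a polynomial interpolant with a closed form, and it is the basis of restarting [9]. With sketching, however, the interpolation nodes can leave the numerical range $W(A)$ and hit singularities of $f$. Grigori, Kressner, Shao, and Simunec [13] recover the FOM nodes by solving an unsketched $N\times m$ least-squares problem. Güttel, Liu, and Nyman [14] obtain conditional convergence bounds for sketched harmonic Arnoldi.

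The sketched GMRES approximant of Güttel and Schweitzer [15] takes another route and minimizes the sketched residual separately for each $t$. It is quasi-optimal for every shift. But its residuals are not collinear [15, Remark 3.1], and it is evaluated by quadrature.

In this paper we ask how much is gained by giving up collinearity. *Can a single residual direction be nearly optimal for all shifts at once, and can it be found from the sketches alone?*

We assume throughout that $m\ge1$, that $\dim\mathcal K_{m+1}(A,b)=m+1$, and that $S\in\mathbb C^{s\times N}$ satisfies, for some $\varepsilon\in[0,1)$,
$$
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\mathcal K_{m+1}(A,b). \tag{1.1}
$$
We write $C_\varepsilon=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$, and $r_m(t)$ and $\widetilde r_m(t)$ for the residuals of GMRES and sketched GMRES. Then $\|\widetilde r_m(t)\|\le C_\varepsilon\|r_m(t)\|$.

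Let $\mathcal P_m$ denote the polynomials of degree at most $m$. Every residual for the shift $t$ equals $q(A)b$ for a unique $q\in\mathcal P_m$ with $q(-t)=1$. The collinear families of residuals are therefore exactly
$$
r^p(t)=\frac{p(A)b}{p(-t)},\qquad p\in\mathcal P_m\text{ without zeros in }-\Gamma .
$$
They correspond to interpolation of $f$ at the zeros of $p$. We define the *price of collinearity* as
$$
\chi_m(A,b;\Gamma)=\inf_p\ \sup_{t\in\Gamma}\ \frac{\|r^p(t)\|}{\|r_m(t)\|}.
$$

We are not aware of earlier work on this quantity. For positive real $A$ and $t\ge0$, Frommer and Glässner [8] bound the shifted residuals by the residual of the seed system, rather than by their own minima. Chen and Meurant [1] show, for a single system, that FOM is within a factor $\sqrt{m+1}$ of $\|r_m\|$ at some iteration $j\le m$. That iteration may change with the shift. At a given iteration, FOM and harmonic Arnoldi can both lose a factor of about $\sqrt\kappa/2$ on Hermitian positive definite matrices, and their sketched versions can lose an infinite factor (section 5).

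In section 2 we derive a sketched collinear approximant and bound its residuals for all $\operatorname{Re}t\ge0$, at every iteration and for every embedding. Section 3 shows that these bounds are essentially the best that any collinear method can achieve, and it finds the exact price for arbitrary matrices. Section 4 covers error monitoring and restarting, section 5 gives an example, and section 6 concludes. Exact arithmetic is assumed throughout.

## 2. Sketched collinear approximation

Let $AV_m=V_{m+1}\underline T_m$ be produced by a possibly truncated Arnoldi process started with $b/\|b\|$. As in [15], we whiten the basis. Take a thin QR decomposition $SV_{m+1}=QR$ with positive diagonal in $R$, and set $U=V_{m+1}R^{-1}=[U_m,u_{m+1}]$. Then $SU$ has orthonormal columns, and
$$
AU_m=U\underline H,\qquad \underline H=R\,\underline T_mR_m^{-1}=\begin{bmatrix}H\\ h\,e_m^T\end{bmatrix},\qquad b=\beta U_me_1 . \tag{2.1}
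$$
Here $R_m$ is the leading $m\times m$ block of $R$, the matrix $H$ is unreduced upper Hessenberg, $h>0$, and $\beta=\|Sb\|$. The sketched FOM approximant is $\beta U_mf(H)e_1$.

The columns of $U$ are $\phi_j(A)b$, $j=0,\dots,m$, with $\deg\phi_j=j$. These polynomials are orthonormal for the norm $\|Sq(A)b\|$ on $\mathcal P_m$. Put $K(z)=\sum_{j=0}^m|\phi_j(z)|^2>0$. The Cauchy–Schwarz inequality gives the classical kernel polynomial formula for the minimal residual (see, e.g., [7]):
$$
K(-t)^{-1/2}=\min_{q(-t)=1}\|Sq(A)b\|=\|S\widetilde r_m(t)\|\le\sqrt{1+\varepsilon}\,\|r_m(t)\|. \tag{2.2}
$$
We thus want a polynomial $p$ with $|p|^2\ge K$ on $-\Gamma$ for which $\|p(A)b\|$ is small.

### 2.1. A closed formula

We use the following standard fact [17]. If the pair $(F,B)$ is controllable, then $F^HX+XF-XBB^HX+I=0$ has a unique Hermitian positive definite solution. Since $H$ is unreduced, $(-H^H,he_m)$ is controllable. Hence there is a unique $X\succ0$ with
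$$
HX+XH^H+h^2Xe_me_m^TX=I. \tag{2.3}
$$
We set
$$
g=hXe_m,\qquad G=H+h\,ge_m^T,\qquad w=u_{m+1}-U_mg,
$$
and define the *sketched collinear approximant* by
$$
\check f_m=\beta\,U_mf(G)e_1. \tag{sCOL}
$$

By (2.1), $AU_m=U_mG+h\,we_m^T$ is an Arnoldi-like decomposition. Consequently $\check f_m=q_f(A)b$, where $q_f\in\mathcal P_{m-1}$ interpolates $f$ at the eigenvalues of $G$ [5, Theorem 2.4].

Write $\phi=[\phi_0,\dots,\phi_{m-1}]$ and $p=\phi_m-\phi g$, so that $w=p(A)b$. The polynomial $p$ is a multiple of the characteristic polynomial of $G$. The residual of $\beta U_m(tI+G)^{-1}e_1$ is a multiple of $w$, so it equals
$$
\check r_m(t)=w/p(-t).
$$

The analysis rests on two identities.

**Lemma 2.1.** *With $Y=U_mXU_m^H\succeq0$, we have*
$$
AY+YA^H=UU^H-ww^H, \tag{2.4}
$$
$$
2\operatorname{Re}(z)\,\phi(z)X\phi(z)^H=K(z)-|p(z)|^2\qquad(z\in\mathbb C). \tag{2.5}
$$
*In particular, $|p|^2\ge K$ on the closed left half-plane, with equality on the imaginary axis. All eigenvalues of $G$ have positive real part.*

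*Proof.* Let $J=\begin{bmatrix}I\\0\end{bmatrix}\in\mathbb R^{(m+1)\times m}$ and $c=\begin{bmatrix}-g\\1\end{bmatrix}$. Equation (2.3) gives
$$
\underline HXJ^T+JX\underline H^H=\begin{bmatrix}I-gg^H&g\\ g^H&0\end{bmatrix}=I_{m+1}-cc^H .
$$
Multiply by $U$ on the left and by $U^H$ on the right. Since $U\underline H=AU_m$, $UJ=U_m$, and $Uc=w$, this yields (2.4).

The row vector $[\phi(z),\phi_m(z)]$ satisfies $[\phi(z),\phi_m(z)]\underline H=z\phi(z)$. Using it in place of $U$ yields (2.5). The remaining claims follow from $X\succ0$ and $K>0$. ∎

**Remark 2.2.** Equation (2.3) is that of a stationary Kalman filter with gain $g$. On the imaginary axis, (2.5) is Kalman's return difference identity [16], and it says that $p$ is the Fejér–Riesz factor of $K$. These tools are classical. The point here is the companion identity (2.4), which involves $A$ itself. It lets us use the positivity of $A$ even though $H$ need not inherit it.

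### 2.2. Algorithm and computational complexity

**Algorithm 1.** Sketched collinear approximation of $f(A)b$.

1. Draw $S$. Generate $V_{m+1}$, $\underline T_m$, and $SV_{m+1}$ by truncated Arnoldi.
2. Compute $SV_{m+1}=QR$ and $\underline H=R\,\underline T_mR_m^{-1}$.
3. Solve (2.3) and form $G=H+h^2Xe_me_m^T$.
4. Return $\check f_m=V_m\big(\beta R_m^{-1}f(G)e_1\big)$.

Step 3 is the only addition to sketched FOM. It costs $O(m^3)$ with the Schur method [18] and touches no vector of length $N$. Under the assumptions of [15, section 2.2], the total cost therefore remains $O(Nm\log m+m^3)$. The method needs no quadrature rule, contour, or spectral estimate, and $G$ is real for real data.

### 2.3. Residual analysis

Let
$$
\delta=\lambda_{\min}\big((A+A^H)/2\big),\qquad\kappa=\|A\|/\delta .
$$
The matrix $A$ is *positive real* if $\delta>0$. For Hermitian positive definite $A$, the number $\kappa$ is the condition number.

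For $\psi$ in the Hardy space $H^2$ of the right half-plane, let $\|\psi\|_2^2=\frac1{2\pi}\int_{\mathbb R}|\psi(i\omega)|^2d\omega$. The next lemma is an operator consequence of (2.4).

**Lemma 2.3.** *Let $\delta>0$ and $v=\sqrt{1-\varepsilon}\,w$, and put*
$$
M=\int_0^\infty e^{-\tau A}vv^He^{-\tau A^H}d\tau,\qquad M_0=\int_0^\infty e^{-\tau A}e^{-\tau A^H}d\tau .
$$
*Then $M\preceq M_0\preceq(2\delta)^{-1}I$. Moreover, $\psi(A)vv^H\psi(A)^H\preceq\|\psi\|_2^2M_0$ for all $\psi\in H^2$.*

*Proof.* By (1.1), $(1-\varepsilon)UU^H\preceq I$. Hence (2.4) gives
$$
vv^H+(1-\varepsilon)(AY+YA^H)\preceq I .
$$
The map $Z\mapsto\int_0^\infty e^{-\tau A}Ze^{-\tau A^H}d\tau$ preserves the semidefinite order and inverts $Z\mapsto AZ+ZA^H$. Therefore $M+(1-\varepsilon)Y\preceq M_0$. The bound on $M_0$ follows from $\|e^{-\tau A}\|\le e^{-\delta\tau}$.

By the Paley–Wiener theorem, $\psi(z)=\int_0^\infty\eta(\tau)e^{-\tau z}d\tau$ with $\|\eta\|_{L^2}=\|\psi\|_2$. The Cauchy–Schwarz inequality then gives $|x^H\psi(A)v|^2\le\|\psi\|_2^2\,x^HMx$ for all $x$. ∎

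We can now state the main theorem of this section.

**Theorem 2.4.** *Assume (1.1) and $\delta\ge0$. Then*
$$
\|\check r_m(t)\|\le C_\varepsilon\sqrt\gamma\,\|r_m(t)\|\qquad\text{for all }\operatorname{Re}t\ge0,
$$
*where $\gamma$ can be taken as*

- *(a) $m+1$;*
- *(b) $\kappa$, if $\delta>0$;*
- *(c) $4(2+\log\kappa)/\cos\theta$, if $\delta>0$ and $W(A)\subset\{|\arg z|\le\theta\}$ with $\theta<\pi/2$;*
- *(d) $\frac32+\frac1{2\pi}\log\kappa$, if $A$ is Hermitian positive definite.*

*Proof.* By Lemma 2.1 and (2.2),
$$
\|\check r_m(t)\|\le\|w\|K(-t)^{-1/2}\le C_\varepsilon\|v\|\,\|r_m(t)\|,\qquad v=\sqrt{1-\varepsilon}\,w .
$$
It remains to show that $\|v\|^2\le\gamma$.

(a) Both $A+A^H$ and $Y$ are positive semidefinite. Taking the trace of (2.4) therefore gives
$$
\|w\|^2=\|U\|_F^2-\operatorname{tr}\big((A+A^H)Y\big)\le\frac{m+1}{1-\varepsilon}.
$$

(b) Since $vv^H=AM+MA^H$, Lemma 2.3 gives $\|v\|^2\le2\|A\|\|M\|\le\kappa$.

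(c) Let $\psi(z)=(z+\delta)^{-1/2}(z+\|A\|)^{-1/2}$. Splitting the integral at $|\omega|=\delta$ and $|\omega|=\|A\|$ gives
$$
\|\psi\|_2^2\le\frac{2+\log\kappa}{\pi\|A\|}.
$$
With $F=\psi(A)^{-1}$, Lemma 2.3 yields $\|v\|^2\le\|\psi\|_2^2\,\|FM_0F^H\|$.

The Crouzeix–Palencia theorem [3] states that $\|\Phi(A)\|\le(1+\sqrt2)\max_{W(A)}\|\Phi(z)\|$ for every matrix-valued $\Phi$ analytic near $W(A)$. Apply it to the row
$$
\Phi(z)=\sqrt\Delta\,\psi(z)^{-1}\,[e^{-\Delta z},e^{-2\Delta z},\dots,e^{-n\Delta z}],
$$
for which $\|\Phi(z)\|^2\le|\psi(z)|^{-2}/(2\operatorname{Re}z)$. As $n\to\infty$ and then $\Delta\to0$, the product $\Phi(A)\Phi(A)^H$ tends to $FM_0F^H$. On $W(A)$ we have $\delta\le|z|\le\|A\|$, so
$$
\|FM_0F^H\|\le(1+\sqrt2)^2\max_{z\in W(A)}\frac{|z+\delta|\,\big|z+\|A\|\big|}{2\operatorname{Re}z}\le(1+\sqrt2)^2\,\frac{2\|A\|}{\cos\theta}.
$$
The claim follows because $2(1+\sqrt2)^2/\pi<4$.

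(d) We may assume $A=\operatorname{diag}(\lambda_j)$. Put $L=\log\kappa$ and $E(\xi)=\operatorname{sech}(\xi/2)$. For real measures on $[0,L]$ define
$$
[\nu,\sigma]=\iint E(\xi-\xi')\,d\nu(\xi)\,d\sigma(\xi').
$$
This form is positive semidefinite, because
$$
E(\log\lambda-\log\lambda')=\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}=2\sqrt{\lambda\lambda'}\int_0^\infty e^{-(\lambda+\lambda')\tau}d\tau .
$$
Let $\nu$ place mass $|v_j|^2$ at $\log(\lambda_j/\delta)$. We have $M_{jk}=v_j\bar v_k/(\lambda_j+\lambda_k)$ and $M_0=(2A)^{-1}$. Testing $M\preceq M_0$ with the vector $(2A)^{1/2}v$ gives
$$
[\nu,\nu]\le\|v\|^2. \tag{2.6}
$$

Let $\sigma$ be $\frac1{2\pi}$ times Lebesgue measure on $[0,L]$, plus masses $\frac12$ at both endpoints. For $\xi\ge0$ we have $\frac1{2\pi}\int_\xi^\infty E=\frac1\pi\arcsin E(\xi)$. Hence, for $\xi\in[0,L]$,
$$
P(\xi):=\int E(\xi-\xi')\,d\sigma(\xi')=1+D(\xi)+D(L-\xi),\qquad D=\tfrac12E-\tfrac1\pi\arcsin E .
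$$
On $[0,1]$ we have $y\le\arcsin y\le\frac\pi2y$. Thus $0\le D\le\alpha E$ with $\alpha=\frac12-\frac1\pi$. Also $D(0)=0$.

In particular $P\ge1$, so (2.6) implies
$$
\|v\|^2\le[\nu,\sigma]\le[\nu,\nu]^{1/2}[\sigma,\sigma]^{1/2}\le\|v\|\,[\sigma,\sigma]^{1/2}.
$$
By the symmetry of $\sigma$,
$$
\|v\|^2\le[\sigma,\sigma]=1+\frac L{2\pi}+2\int D\,d\sigma\le1+\frac L{2\pi}+2\alpha P(0).
$$
Finally, $P(0)\le1+\alpha$ and $2\alpha(1+\alpha)<\frac12$. ∎

Algorithm 1 is the same in all four cases and uses neither $\kappa$ nor $\theta$. In case (d), $\sqrt\gamma<3$ whenever $\kappa\le10^{20}$. By rotating and shifting $A$, the right half-plane can be replaced by any half-plane containing $W(A)$.

### 2.4. Convergence for functions of positive real matrices

The next result is the counterpart, for a closed-form approximant, of the sketched GMRES bound in [15, section 3.1].

**Corollary 2.5.** *Assume (1.1). Let $A$ be positive real, $f$ a Stieltjes function, and $\gamma$ as in Theorem 2.4. Then*
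$$
\|f(A)b-\check f_m\|\le C_\varepsilon\sqrt\gamma\int_0^\infty\frac{\|r_m(t)\|}{t+\delta}\,d\mu(t)\le C_\varepsilon\sqrt\gamma\,f(\delta)\,\|b\|\,(1-\kappa^{-2})^{m/2}.
$$

*Proof.* By Lemma 2.1, $f(G)=\int_0^\infty(tI+G)^{-1}d\mu(t)$. The error therefore equals $\int_0^\infty(tI+A)^{-1}\check r_m(t)\,d\mu(t)$. Now use $\|(tI+A)^{-1}\|\le1/(t+\delta)$ and Theorem 2.4.

For the last step, Elman's bound [6] gives $\|r_m(t)\|\le\|b\|(1-\kappa_t^{-2})^{m/2}$, where $\kappa_t=\|tI+A\|/(t+\delta)\le\kappa$. ∎

Other functions can be treated without an integral representation, and even without the factor $\sqrt\gamma$. The argument is a half-plane version of Walsh's observation that least-squares approximation with fixed poles is interpolation [21].

**Theorem 2.6.** *Assume (1.1), and let $A$ be positive real and $a\ge0$. Let $f$ be analytic for $\operatorname{Re}z>-a$, and continuous and $O(|z|^{m-1})$ on the closure of this half-plane. Then*
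$$
\|f(A)b-\check f_m\|^2\le\frac{C_\varepsilon^2}{4\pi\delta}\,\min_{q\in\mathcal P_{m-1}}\int_{\mathbb R}\big|(f-q)(-a-i\omega)\big|^2\,\|r_m(a+i\omega)\|^2\,d\omega .
$$

*Proof.* The function $\psi=(f-q_f)/p$ is analytic for $\operatorname{Re}z>-a$, continuous up to the boundary, and $O(1/|z|)$. It therefore lies in the Hardy space of this half-plane. We have $f(A)b-\check f_m=\psi(A)w$, and Lemma 2.3 gives
$$
\|\psi(A)w\|^2\le\frac{\|\psi\|_2^2}{2\delta(1-\varepsilon)} .
$$
The $L^2$ norm of $\psi$ on the imaginary axis is at most its norm on the line $\operatorname{Re}z=-a$.

For $q\in\mathcal P_{m-1}$, the function $(q_f-q)/p$ belongs to the Hardy space of $\operatorname{Re}z<-a$. It is thus orthogonal to $\psi$ on that line, so the norm of $\psi$ there is at most that of $(f-q)/p$. Finally, $|p(-t)|^{-2}\le(1+\varepsilon)\|r_m(t)\|^2$ for $\operatorname{Re}t\ge0$, by Lemma 2.1 and (2.2). ∎

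For $a=0$, the proof identifies $q_f$. It is the least-squares fit to $f$ on the imaginary axis, weighted by the squared sketched GMRES residual $\|S\widetilde r_m(-i\omega)\|^2$.

For $f(z)=e^{-z}$, take $q=0$ and $a=m$, and use $\|r_m(t)\|\le(\|A\|/|t|)^m\|b\|$. This gives superlinear convergence for every embedding:
$$
\|e^{-A}b-\check f_m\|\le\frac{C_\varepsilon}2\sqrt{\frac m\delta}\,\Big(\frac{e\|A\|}m\Big)^m\|b\| .
$$

## 3. The price of collinearity

### 3.1. Positive real matrices

With $S=I$, Theorem 2.4 states that $\chi_m^2\le\gamma$ for every $\Gamma$ in the closed right half-plane. We now show that no other choice of nodes does essentially better in the worst case.

**Theorem 3.1.** *Let $m\ge1$ and $\kappa>1$. In each of the following cases there exist $A$ of size $m+1$ with $\|A\|/\delta=\kappa$, and $b$, such that*
$$
\chi_m(A,b;\Gamma)^2\ge\Big(\frac1{m+1}+\frac1\ell\Big)^{-1}.
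$$

- *(a) $A$ is Hermitian positive definite, $\Gamma=i\mathbb R$, and $\ell=(\log\kappa)/(2\pi)$.*
- *(b) $A$ is Hermitian positive definite, $\Gamma=[0,\infty)$, and $\ell=(\log\kappa)/\pi^2$.*
- *(c) $A$ is normal and positive real, $\Gamma=i\mathbb R$, and $\ell=\sqrt{\kappa^2-1}/(2\pi)$.*

*Proof.* Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ have distinct eigenvalues, and let $\Omega(z)=\prod_j(z-\lambda_j)$. Given $d_j>0$, put $b_j=1/(d_j\Omega'(\lambda_j))$.

For $q\in\mathcal P_m$ and $y=q(A)b$, a partial fraction expansion gives
$$
q(-t)=-\Omega(-t)\,k(t)^Ty,\qquad k(t)=\Big[\frac{d_j}{t+\lambda_j}\Big]_{j=0}^m .
$$
As $q$ varies, $y$ ranges over $\mathbb C^{m+1}$. Hence $\|r_m(t)\|^{-1}=|\Omega(-t)|\,\|k(t)\|$.

If $\|r^q(t)\|\le C\|r_m(t)\|$ on $\Gamma$, then $\|y\|^2\|k(t)\|^2\le C^2|k(t)^Ty|^2$ on $\Gamma$. Integrating against a positive measure $\nu$ on $\Gamma$ shows that
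$$
\chi_m^2\ge\frac{\operatorname{tr}Z}{\|Z\|},\qquad Z=\int_\Gamma\overline{k(t)}\,k(t)^T\,d\nu(t).
$$
In each case we arrange that $Z$ has unit diagonal and $\|Z\|\le1+m/\ell$. This proves the claim.

For (a) and (b), take $\lambda_j=e^{j\Delta}$ with $\Delta=(\log\kappa)/m$, and $d_j=\sqrt{\lambda_j}$. Then $Z_{jk}=E((j-k)\Delta)$, where

- in (a), with $t=i\omega$ and $d\nu=d\omega/\pi$, we get $E(\xi)=\operatorname{sech}(\xi/2)$ and $\int_{\mathbb R}E=2\pi$;
- in (b), with $d\nu=dt$, we get $E(\xi)=(\xi/2)/\sinh(\xi/2)$ and $\int_{\mathbb R}E=\pi^2$.

Both kernels are positive, even, and decreasing on $[0,\infty)$, with $E(0)=1$. The row sums of $Z$, and hence $\|Z\|$, are therefore at most $1+\Delta^{-1}\int_{\mathbb R}E=1+m/\ell$.

For (c), take $\lambda_j=1+i(j-m/2)\Delta$ with $\Delta=2\sqrt{\kappa^2-1}/m$, together with $d_j=1$ and $d\nu=d\omega/\pi$. Apply Plancherel's theorem and split the integral into periods of length $2\pi/\Delta$:
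$$
y^HZy=2\int_0^\infty e^{-2\tau}\Big|\sum_jy_je^{-ij\Delta\tau}\Big|^2d\tau\le\frac{4\pi/\Delta}{1-e^{-4\pi/\Delta}}\,\|y\|^2\le\Big(1+\frac{4\pi}\Delta\Big)\|y\|^2 .
$$
Here $4\pi/\Delta=m/\ell$. ∎

Letting $\kappa\to\infty$ or $m\to\infty$, and comparing with Theorem 2.4, we obtain the following.

**Corollary 3.2.** *Let $\Gamma_+=\{t:\operatorname{Re}t\ge0\}$.*

- *(i) For $\Gamma=[0,\infty)$ and for $\Gamma=\Gamma_+$, the supremum of $\chi_m$ over all positive real $A$ and all $b$ equals $\sqrt{m+1}$.*
- *(ii) For $\Gamma=\Gamma_+$, the supremum of $\chi_m^2$ over positive real $A$ with $\|A\|/\delta=\kappa$ and all $b$ lies between two absolute positive constant multiples of $\min\{m,\kappa\}$.*
- *(iii) For $\Gamma=\Gamma_+$, the supremum of $\chi_m^2$ over all $m$, all Hermitian positive definite $A$ of condition number $\kappa$, and all $b$ lies between $\frac1{2\pi}\log\kappa$ and $\frac1{2\pi}\log\kappa+\frac32$.*

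### 3.2. Arbitrary matrices

Without positivity, the price on a line remains bounded by a function of $m$ alone. We use a theorem of Glazyrin, Karasev, and Polyanskii [12, Theorem 1.1], which builds on work of Ortega-Moreno and of Zhao on plank coverings:

> If a real polynomial of degree $n$ does not vanish identically on the Euclidean unit sphere, then every maximizer of its modulus on the sphere has angular distance at least $\pi/(2n)$ from its zeros on the sphere.

**Theorem 3.3.** *Let $\Gamma$ be contained in a straight line, let $A$ be arbitrary, and assume (1.1). There is a polynomial $p$ of degree $m$, which can be chosen from $\underline H$ and $\Gamma$ alone, such that*
$$
\|r^p(t)\|\le\frac{C_\varepsilon}{\sin(\pi/(4m))}\,\|r_m(t)\|\qquad\text{for all }t\in\Gamma .
$$
*If $\Gamma$ contains a segment of positive length, then*
$$
\sup_{A,b}\chi_m(A,b;\Gamma)=\frac1{\sin(\pi/(4m))}.
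$$
*The supremum is unchanged if $N=m+1$ and the eigenvalues of $A$ are prescribed.*

*Proof.* After an affine change of the polynomial variable, we may assume $-\Gamma\subset\mathbb R$.

*Upper bound.* Regard $\mathcal P_m$, with norm $\|Sq(A)b\|$, as a Euclidean space of real dimension $2m+2$. Write $q=q_1+iq_2$ with real polynomials $q_1,q_2$. Let $\mathcal R(q)$ be the determinant of the $2m\times2m$ Sylvester matrix of $q_1$ and $q_2$.

Then $\mathcal R$ is a real homogeneous polynomial of degree $2m$. It is nonzero at $q(x)=x^m+i$. It vanishes whenever $q$ has a real zero or $\deg q<m$.

Let $p$ maximize $|\mathcal R|$ on the unit sphere. Then $\deg p=m$. For real $x$, the subspace $\{q:q(x)=0\}$ lies in the zero set of $\mathcal R$. Its Euclidean distance from $p$ is $|p(x)|/\sqrt{K(x)}$, which is the sine of its angular distance from $p$. The quoted theorem therefore gives
$$
|p(x)|\ge\sin\big(\pi/(4m)\big)\sqrt{K(x)} .
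$$
Combine this with $\|p(A)b\|\le(1-\varepsilon)^{-1/2}$ and (2.2). Up to a scalar factor, the norm on $\mathcal P_m$ is determined by $\underline H$, so no other data are needed.

*Lower bound.* Every Hilbert norm on $\mathcal P_m$ has the form $\|q(A)b\|$, with any prescribed characteristic polynomial $\Omega$ of degree $m+1$. Indeed, let $A$ represent the map $q\mapsto zq\bmod\Omega$ in an orthonormal basis, and let $b$ represent the constant $1$.

It thus suffices, given $\eta>0$, to construct a basis $\psi_0,\dots,\psi_m$ of $\mathcal P_m$ with the following property. For $\Psi=(\psi_0,\dots,\psi_m)^T$ and every unit vector $c\in\mathbb C^{m+1}$, there is an $x\in-\Gamma$ with
$$
\frac{|c^T\Psi(x)|}{\|\Psi(x)\|}\le\sin\frac\pi{4m}+2\eta. \tag{3.1}
$$
If this basis is declared orthonormal and $p=c^T\Psi$, the left-hand side is $\|r_m(-x)\|/\|r^p(-x)\|$.

Choose a finite set $\Sigma\subset\mathbb R$ such that every unit vector in $\mathbb R^2$ is within $\eta$ of some $\pm(y,1)/\sqrt{y^2+1}$ with $y\in\Sigma$. Choose distinct points $x_1,\dots,x_m$ in the interior of a segment of $-\Gamma$. With $\zeta=e^{i\pi/m}$ and $\varrho>0$, let
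$$
\psi_0(x)=\prod_{k=1}^m(x-x_k),\qquad\psi_1(x)=\varrho\sum_{j=1}^m\zeta^j\prod_{k\ne j}(x-x_k).
$$
At the finitely many points $x=x_j+\varrho y$ with $y\in\Sigma$, we have
$$
\big(\psi_0(x),\psi_1(x)\big)=\varrho\,\psi_0'(x_j)\big[(y,\zeta^j)+O(\varrho)\big].
$$
Fix $\varrho$ small. Then complete $\psi_0,\psi_1$ to a basis by polynomials with sufficiently small coefficients. All these points then lie in $-\Gamma$, and at each of them $\Psi/\|\Psi\|$ is within $\eta$ of $\pm(y,\zeta^j,0,\dots,0)^T/\sqrt{y^2+1}$.

Given $c=(c_0,\dots,c_m)^T$, choose $j$ such that $\bar c_0c_1\zeta^j$ is a real multiple of $e^{i\varphi}$ with $|\varphi|\le\pi/(2m)$. Consider the quadratic form $|\xi_0c_0+\xi_1c_1\zeta^j|^2$ on $\mathbb R^2$. Its trace is $T=|c_0|^2+|c_1|^2\le1$, and its determinant is $|c_0c_1|^2\sin^2\varphi\le\frac14T^2\sin^2\varphi$. Its smaller eigenvalue is therefore at most
$$
\tfrac12T(1-\cos\varphi)\le\sin^2\frac\pi{4m}.
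$$
Approximating a corresponding unit eigenvector by means of $\Sigma$ gives (3.1). ∎

**Remark 3.4.** The price for arbitrary matrices is about $4m/\pi$. The improvement to $\sqrt{m+1}$ in Corollary 3.2 is due to the numerical range, since positive eigenvalues alone do not lower the worst case. Unlike Theorem 2.4, Theorem 3.3 is an existence result. We make no claim about the cost of maximizing $|\mathcal R|$.

## 4. Implementation details

### 4.1. Error monitoring

Since $SU$ has orthonormal columns, $\|Sw\|^2=1+\|g\|^2$. The sketched residual norm is therefore available from small matrices:
$$
\|S\check r_m(t)\|=\beta h\sqrt{1+\|g\|^2}\;\big|e_m^T(tI+G)^{-1}e_1\big| .
$$
Lemma 2.1 makes no assumption on $W(A)$. For *every* matrix, the first step in the proof of Theorem 2.4 thus gives
$$
\|\check r_m(t)\|\le C_\varepsilon\sqrt{1+\|g\|^2}\,\|r_m(t)\|\qquad(\operatorname{Re}t\ge0).
$$
One computed number certifies the loss for all these shifts at once.

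### 4.2. Restarting

All residuals are multiples of $w$, so the method can be restarted from $w$ as in [9, 14]. Let $A$ be positive real and $f$ a Stieltjes function. Suppose that no breakdown occurs and that (1.1) holds for the Krylov space of each cycle.

By Theorem 2.4 and Elman's bound, each cycle multiplies every residual norm with $t\ge0$ by at most
$$
\rho=C_\varepsilon\sqrt\gamma\,(1-\kappa^{-2})^{m/2}.
$$
As in Corollary 2.5, the error after $k$ cycles is at most $f(\delta)\|b\|\rho^k$. For every $\varepsilon<1$, convergence is thus guaranteed once $m$ is large enough that $\rho<1$.

## 5. An example

The differences between the methods already appear for $m=1$. Let
$$
A=\operatorname{diag}(1,\kappa),\qquad b=(\sqrt\kappa,1)^T/\sqrt{\kappa+1},
$$
and first take $S=I$. Then $H=2\kappa/(\kappa+1)$ and $h=\sqrt\kappa\,(\kappa-1)/(\kappa+1)$. For $p(z)=z-\vartheta$ with real $\vartheta$, and $t\ge0$,
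$$
\frac{\|r^p(t)\|}{\|r_1(t)\|}=\frac{\sqrt{(\vartheta-H)^2+h^2}\,\sqrt{(t+H)^2+h^2}}{h\,|t+\vartheta|}.
$$

- FOM uses $\vartheta=H$ and loses the factor $(\kappa+1)/(2\sqrt\kappa)$ at $t=0$.
- Harmonic Arnoldi uses $\vartheta=(\kappa+1)/2$ and loses the same factor as $t\to\infty$.
- Algorithm 1 uses their geometric mean $\vartheta=\|Ab\|/\|b\|=\sqrt\kappa$ and loses at most $\sqrt2$. Its reciprocal is the step length of Dai and Yang [4] for gradient descent.

Now let $S^HS$ be represented by $\begin{bmatrix}1&-\varepsilon\\-\varepsilon&1\end{bmatrix}$ in the orthonormal Arnoldi basis, so that (1.1) holds. If $\varepsilon>2\sqrt\kappa/(\kappa-1)$, then $(Sb)^HSAb=H-\varepsilon h<0$, with $H$ and $h$ as above. The nodes of sketched FOM and of sketched harmonic Arnoldi are then both negative, and their residuals have a pole on $\Gamma=[0,\infty)$. Algorithm 1 uses the node $\|SAb\|/\|Sb\|>0$ and loses at most $\sqrt2\,C_\varepsilon$.

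## 6. Conclusions

We have determined the exact worst-case cost of collinear residuals, both for positive real matrices and for arbitrary matrices with shifts on a line. In the positive real case the optimal bound is attained by a change to the last column of the sketched Hessenberg matrix. The resulting approximant has the closed form and the complexity of sketched FOM, and it has the residual guarantee of sketched GMRES up to the factor $\sqrt\gamma$.

Several questions remain. We have not carried out numerical experiments, and the behavior of (2.3) for numerically singular Krylov bases needs study. It would be useful to know whether the nodes can be confined to a general convex set containing $W(A)$, with a bound like Theorem 2.4 for all shifts outside its negative. Finally, for non-Hermitian positive real matrices and real shifts only, our bounds leave the growth of $\chi_m^2$ with $\kappa$ between $\log\kappa$ and $\kappa$.
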